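# Combination dominance and generalized Kalai–Smorodinsky solutions with three or more players

Claude

*Autonomous unpublished manuscript*

**Abstract.** When players bargain over linear production technologies for several periods, it is natural to require that nobody lose if the periods are negotiated jointly. We determine the consequences of this requirement for single-valued solutions on convex, comprehensive problems with at least three players. An anonymous, continuous and weakly Pareto optimal solution satisfies it if and only if it selects the maximal feasible point proportional to a multiplicative reference point. No independence, monotonicity or scale-invariance axiom is used. Within this class, the Nash solution is the only strongly Pareto optimal member. The Nash and Kalai–Smorodinsky solutions are the only members that satisfy scale invariance and weak independence of irrelevant alternatives. The same argument classifies the anonymous, continuous and weakly Pareto optimal solutions that are concave in the sense of Myerson (1981), without his independence axiom. The main classification fails for two players.

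## 1 Introduction

Much of axiomatic bargaining theory asks what should replace Nash's (1950) independence of irrelevant alternatives (IIA). Nakamura (2025) showed, for multi-valued solutions on non-convex problems, that a weak form of IIA leaves a large class containing both the Nash solution and the solution of Kalai and Smorodinsky (1975). He narrowed this class by interpreting outcomes as linear production technologies, whose growth factors multiply over time. His work raises two questions. Can the multiplicative structure determine the form of a solution without any independence axiom? And does it distinguish the two classical solutions from those that lie between them?

This paper answers both questions for single-valued solutions on convex problems with at least three players. Suppose that one set of technologies is available in some periods and another set in the remaining periods. Our axiom, *combination dominance*, requires that no player be worse off when the two sets are negotiated jointly than when they are negotiated separately.

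The axiom does not say how the gain from joint negotiation is divided. We show that, under weak Pareto optimality, anonymity and continuity, all players must gain by the same percentage, however asymmetric the problems are. Equivalently, the solution has the Kalai–Smorodinsky form, with the ideal point replaced by a multiplicative reference point (Theorem 1).

Two characterizations follow within this class. Strong Pareto optimality leaves only the Nash solution (Theorem 2), so both IIA and scale invariance become conclusions. Scale invariance and weak IIA leave exactly the Nash and Kalai–Smorodinsky solutions (Theorem 3). The closest precedent for Theorem 2 is Binmore (1984), who derived the Nash solution from an *equality* for products of problems. An equality excludes gains from joint negotiation by assumption. Our inequality allows them, and the difficulty is to find out how they can be shared.

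The additive counterpart of our axiom, known as concavity or superadditivity, has a longer history. Myerson (1981) showed that efficient concave solutions satisfying IIA are utilitarian or egalitarian. Without IIA, Perles and Maschler (1981) found a quite different, scale-invariant solution for two players, and Perles (1982) proved that their axioms are incompatible for three. Peters (1986) obtained further two-person characterizations, and Pallaschke and Rosenmüller (2004) extended the Perles–Maschler solution to a restricted class of polytopes.

Our argument applies to this setting as well (Theorem 4). With at least three players, every anonymous, continuous, weakly Pareto optimal and concave solution is egalitarian relative to an affine reference point. To our knowledge, no such classification was available without an independence axiom. The argument also yields Perles's impossibility for anonymous solutions, using only weak Pareto optimality and no continuity.

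Mathematically, all four theorems rest on one rigidity lemma. Efficiency and concavity force a solution to be differentiable on suitable families of problems. The shares in which a small gain is divided then satisfy an integrability condition. This condition is vacuous when the Pareto frontier is a curve, but in higher dimensions it makes the shares locally constant. This step is modeled on the classical proof that a totally umbilical surface has constant curvature.

Section 2 describes the model and Section 3 the axioms. Section 4 states the representation theorem, and Section 5 derives the two classical solutions. Section 6 treats the additive setting, and Section 7 concludes. The proofs are in the Appendix.

## 2 The bargaining problem

### 2.1 Preliminary

Let $N=\{1,\dots,n\}$ be the set of players, with disagreement point $\mathbf 0$. We write $x\ge y$ if $x_i\ge y_i$ for all $i$, and $x\gg y$ if $x_i>y_i$ for all $i$. Products, powers, logarithms and exponentials of vectors are taken coordinatewise. Let $\mathbf 1=(1,\dots,1)$.

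A *problem* is a compact convex set $S\subset\mathbb R^n_+$ that contains some $x\gg\mathbf 0$ and is comprehensive: if $x\in S$ and $\mathbf 0\le y\le x$, then $y\in S$. Let $\mathcal C$ be the set of problems, with the Hausdorff topology. The *ideal point* $b(S)$ is given by $b_i(S)=\max_{x\in S}x_i$. Let $\mathcal C^{\mathrm{Eq}}$ be the set of problems whose ideal point has equal coordinates. For a permutation $\pi$, let $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$ and $S^\pi=\{x^\pi\mid x\in S\}$.

For $S,T\in\mathcal C$ and $\lambda\in(0,1)$, define the *combination*
$$S^\lambda T^{1-\lambda}=\{x^\lambda y^{1-\lambda}\mid x\in S,\ y\in T\}.$$
This is the product of Calderón (1964). It belongs to $\mathcal C$ because weighted geometric means are concave.

### 2.2 Bargaining solutions

A *solution* $F$ assigns a point $F(S)\in S$ to each $S\in\mathcal C$. The *Nash solution* $F^{\mathrm{Nash}}$ selects the maximizer of $\prod_i x_i$. The *Kalai–Smorodinsky solution* $F^{\mathrm{KS}}$ selects the maximal point of $S$ proportional to $b(S)$.

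## 3 Axioms for solutions

The first five axioms are standard. Each is required for all $S\in\mathcal C$.

**Weak Pareto.** There is no $y\in S$ with $y\gg F(S)$.

**Strong Pareto.** There is no $y\in S$ with $y\ge F(S)$ and $y\ne F(S)$.

**Anonymity.** $F(S^\pi)=F(S)^\pi$ for every permutation $\pi$.

**Continuity.** If $S_k\to S$, then $F(S_k)\to F(S)$.

**Scale Invariance.** $F(aS)=aF(S)$ for all $a\gg\mathbf 0$.

Our anonymity axiom applies to all problems, whereas Nakamura's (2025) applies only to symmetric ones. The next axiom is the single-valued form of his independence condition.

**Weak IIA.** For all $S,S'\in\mathcal C^{\mathrm{Eq}}$ with $F(S)\in S'\subset S$, we have $F(S')=F(S)$.

To motivate the last axiom, follow Nakamura in reading $x_i$ as the factor by which player $i$'s goods grow in one period. Suppose that $S$ is available in a fraction $\lambda$ of the periods and $T$ in the others. The feasible average growth factors then form the set $S^\lambda T^{1-\lambda}$, while separate negotiations yield $F(S)^\lambda F(T)^{1-\lambda}$.

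**Combination Dominance.** For all $S,T\in\mathcal C$ and $\lambda\in(0,1)$,
$$F(S^\lambda T^{1-\lambda})\ge F(S)^\lambda F(T)^{1-\lambda}.$$

If this axiom fails, some player has a reason to split the agenda. It is suggested by Nakamura's *combination improvement*, which combines two outcomes chosen from the same problem. Ours combines the outcomes of different problems.

## 4 A general representation theorem

A *reference function* is a map $r:\mathcal C\to\mathbb R^n_{++}$ (cf. Thomson, 1981). Anonymity and continuity are defined as for solutions. We call $r$ *multiplicative* if $r(S^\lambda T^{1-\lambda})=r(S)^\lambda r(T)^{1-\lambda}$ for all $S$, $T$ and $\lambda$.

**Theorem 1.** *Let $n\ge3$. A solution $F$ satisfies weak Pareto, anonymity, continuity and combination dominance if and only if there is an anonymous, continuous, multiplicative reference function $r$ such that, for all $S\in\mathcal C$,*
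$$F(S)=\Big(\max_{x\in S}\min_{i\in N}\frac{x_i}{r_i(S)}\Big)\,r(S).\tag{1}$$

The arbitrator first computes claims $r(S)$, which compound over time as technologies do. She then meets all claims in the largest common proportion. In particular,
$$F(S^\lambda T^{1-\lambda})=\gamma\,F(S)^\lambda F(T)^{1-\lambda}$$
for a *scalar* $\gamma\ge1$, which depends on $S$, $T$ and $\lambda$.

The choice $r=b$ gives the Kalai–Smorodinsky solution, $r=F^{\mathrm{Nash}}$ gives the Nash solution, and $r=\mathbf 1$ gives Kalai's (1977) egalitarian solution. Products of real powers of multiplicative functions are multiplicative. Hence $r=(F^{\mathrm{Nash}})^\theta b^{1-\theta}$, with $\theta\in[0,1]$, gives a path of scale-invariant solutions joining the two classical ones.

Weak Pareto, anonymity and combination dominance are each needed. The solution $\frac12F^{\mathrm{Nash}}$ violates only the first, and an asymmetric Nash solution with positive weights violates only the second. Formula (1) with $r=\mathbf 1+b$ violates only the third. The assumption $n\ge3$ is also needed. Appendix A.6 gives a two-person solution that satisfies all four axioms and sometimes awards the whole gain to one player.

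## 5 Special cases: the two classical solutions

### 5.1 Strong Pareto

Roth (1979) observed that the Kalai–Smorodinsky solution violates strong Pareto when $n\ge3$. The next result shows that every solution in Theorem 1 does so, with one exception.

**Theorem 2.** *Let $n\ge3$. A solution satisfies strong Pareto, anonymity, continuity and combination dominance if and only if it is the Nash solution.*

For intuition, consider a player who obtains her ideal payoff in both problems. She cannot gain from their combination, so by Theorem 1 nobody can. The Nash solution meets this constraint because its separate agreements are already jointly efficient. For $n=2$ the theorem is false, since $F^{\mathrm{KS}}$ then satisfies all four axioms.

### 5.2 Weak IIA

We now return to the axioms considered by Nakamura.

**Theorem 3.** *Let $n\ge3$. A solution satisfies weak Pareto, scale invariance, anonymity, continuity, weak IIA and combination dominance if and only if it is the Nash solution or the Kalai–Smorodinsky solution.*

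Thus, under any other solution satisfying the first five axioms, some player sometimes loses from joint negotiation.

## 6 Concavity and the additive setting

Suppose now that payoffs are averaged across problems, as when $S$ occurs with probability $\lambda$ and $T$ otherwise. The corresponding axiom is Myerson's (1981).

**Concavity.** $F(\lambda S+(1-\lambda)T)\ge\lambda F(S)+(1-\lambda)F(T)$ for all $S$, $T$ and $\lambda\in(0,1)$.

Superadditivity, $F(S+T)\ge F(S)+F(T)$, is clearly equivalent to concavity under scale invariance. The two are also equivalent under strong Pareto (Alós-Ferrer, García-Segarra and Ginés-Vilar, 2017). Call a map on problems *affine* if it satisfies the concavity condition with equality.

The utilitarian solution is not single-valued on $\mathcal C$. We therefore also consider the domain $\mathcal C^u$ of problems on which $w\cdot x$ has a unique maximizer for every $w\gg\mathbf 0$.

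**Theorem 4.** *Let $n\ge3$, and let $F$ be a solution on $\mathcal C$ or on $\mathcal C^u$, with the axioms imposed on that domain.*

*(a) $F$ satisfies weak Pareto, anonymity, continuity and concavity if and only if there is an anonymous, continuous, affine map $r$ into $\mathbb R^n$ such that $F(S)$ is always the maximal point of $S$ on the line $r(S)+\mathbb R\mathbf 1$.*

*(b) On $\mathcal C^u$, the utilitarian solution is the only solution satisfying strong Pareto, anonymity, continuity and concavity. On $\mathcal C$, no solution satisfies these axioms.*

*(c) No solution, continuous or not, satisfies weak Pareto, anonymity, concavity and scale invariance.*

Part (a) includes the egalitarian solution, with $r=\mathbf 0$, and the utilitarian solution on $\mathcal C^u$, which is its own reference point. Compared with Myerson's theorem, it dispenses with IIA but requires anonymity, continuity and $n\ge3$. It reduces concave solutions to affine maps, which are the objects studied in bargaining with transfers (Chambers and Green, 2004; Curello and Jindani, 2026).

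Part (c) is Perles's impossibility for anonymous solutions. Part (b) shows that, for continuous and strongly Pareto optimal solutions on $\mathcal C$, the impossibility remains after scale invariance is removed.

## 7 Concluding remark

With at least three players, an anonymous, continuous and weakly efficient arbitrator who never lets a player lose from joint negotiation must share the gain equally. This one fact underlies the characterizations above. Its failure for two players leaves room for solutions such as that of Perles and Maschler.

We have not classified non-anonymous solutions or multi-valued solutions on non-convex problems. We also leave open whether continuity can be removed from Theorem 2.

## A Appendix: proofs of the results

Assume $n\ge3$, except in A.6. Let $\Delta=\{w\in\mathbb R^n_+\mid\sum_iw_i=1\}$, with relative interior $\Delta^\circ$, vertices $e_1,\dots,e_n$ and center $c=\mathbf 1/n$. Let $V=\{\xi\mid\sum_i\xi_i=0\}$ and $d=\dim V\ge2$, and let $P$ be the orthogonal projection onto $V$. The only permutation-invariant subspaces of $V$ are $\{\mathbf 0\}$ and $V$.

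Derivatives are taken within the simplex, so $\nabla g(w)\in V$ and $D^2g(w)$ is a symmetric operator on $V$. Let $X(g,w)\in\mathbb R^n$ be the unique vector with
$$PX(g,w)=\nabla g(w),\qquad w\cdot X(g,w)=g(w).$$
It is linear in $g$, and $w'\mapsto w'\cdot X(g,w)$ is the tangent to $g$ at $w$.

Permutations act on functions by $g^\pi(w^\pi)=g(w)$. A map is *equivariant* if it commutes with permutations. A space of smooth functions on $\Delta^\circ$ is *rich* if its members realize arbitrary third-order Taylor polynomials at any $n$ distinct points. The polynomials of degree at most $k$ form a rich space when $k\ge4n$. Let $\mathcal P$ be the space of all polynomials on $\Delta$.

### A.1 The rigidity lemma

**Lemma 1.** *Let $h_0$ be a permutation-invariant $C^\infty$ function on $\Delta^\circ$. Let $E$ be a finite-dimensional, permutation-invariant, rich space of $C^\infty$ functions on $\Delta^\circ$. Let $U\ni h_0$ be an open, convex, permutation-invariant subset of $h_0+E$ whose members have positive definite Hessians everywhere.*

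*Suppose that $\varphi:U\to\mathbb R^n$ is equivariant and has concave coordinates, and that for each $h\in U$ there is $p(h)\in\Delta^\circ$ with $\varphi(h)=X(h,p(h))$. Then $P\varphi$ is affine.*

We prove the lemma through five claims. Put
$$\beta_h(q',q)=h(q')-q'\cdot X(h,q).$$
This is positive for $q'\ne q$, and it is $O(|q'-q|^2)$ locally uniformly.

**Claim 1.** *The map $\varphi$ has a locally Lipschitz derivative. If $L_h$ is its tangent affine map at $h$ and $q=p(h)$, then for all $h'\in U$ and $i\in N$,*
$$q\cdot L_h(h')=h'(q),\qquad 0\le q_i\big(L_h(h')-\varphi(h')\big)_i\le\beta_{h'}(q,p(h')).\tag{2}$$

*Proof.* The map $(h,q)\mapsto(h,\nabla h(q))$ is an injective local diffeomorphism, and
$$\nabla h(p(h))=P\varphi(h).\tag{3}$$
Hence $p(h)$ is a smooth function of $(h,P\varphi(h))$. Concave functions are locally Lipschitz, so $p$ is locally Lipschitz. For $h,h'$ in a small ball, it follows that
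$$h'(p(h))-p(h)\cdot\varphi(h')=\beta_{h'}(p(h),p(h'))\le C|h'-h|^2.$$

By concavity, there is an affine map $L_h$ with $L_h\ge\varphi$ on $U$ and $L_h(h)=\varphi(h)$. The affine function $h'\mapsto q\cdot L_h(h')-h'(q)$ vanishes at $h$ and is at least $-C|h'-h|^2$ nearby. It therefore vanishes identically. So the nonnegative numbers $q_i(L_h(h')-\varphi(h'))_i$ sum to $\beta_{h'}(q,p(h'))$, which proves (2).

Thus $L_h(h')-\varphi(h')=O(|h'-h|^2)$ locally uniformly, and $\varphi$ is differentiable with tangent map $L_h$. Finally, $L_h$ and $L_{h'}$ differ by $O(|h'-h|^2)$ on the ball of radius $|h'-h|$ around $h$. Their linear parts therefore differ by $O(|h'-h|)$. ∎

If $p(h')=p(h)$, then (2) shows that $L_h$ touches $\varphi$ at $h'$, so $L_h=L_{h'}$. For $q\in p(U)$, write $L^q$ for this common map and $\ell^q:E\to\mathbb R^n$ for its linear part. By (2), $q\cdot\ell^q(g)=g(q)$. Define $\tau_q:E\to V$ by
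$$\tau_q(g)=P\ell^q(g)-\nabla g(q).$$
The map $p$ is $C^1$, and differentiating (3) gives
$$Dp(h)g=[D^2h(q)]^{-1}\tau_q(g),\qquad q=p(h).\tag{4}$$

**Claim 2.** *Let $p(h)=q$ and $\tau_q(g)=0$. Then $p(h+tg)=q$ whenever $h+tg\in U$. Moreover, $\ell^{q'}(g)-\ell^q(g)=O(|q'-q|^2)$ as $q'\to q$ in $p(U)$.*

*Proof.* We have $\ell^q(g)=X(g,q)$. For $h'=h+tg$, this gives $\varphi(h')\le L^q(h')=X(h',q)$. Taking the inner product with $p(h')$ yields $\beta_{h'}(p(h'),q)\le0$, so $p(h')=q$. Now (2) gives
$$L^{q'}(h')-L^q(h')=L^{q'}(h')-\varphi(h')=O(|q'-q|^2).$$
Subtract the instances $t=0$ and $t=t_0$, for a fixed small $t_0\neq0$. ∎

Let $G$ be the open set of $h\in U$ for which $\tau_{p(h)}$ is onto. For the next two claims, fix $\bar h\in G$ and let $\bar q=p(\bar h)$.

By (4), $p$ is a submersion near $\bar h$, so it has a $C^1$ right inverse on an open ball $B$ around $\bar q$. After shrinking $B$, the map $q\mapsto\ell^q$ is Lipschitz on $B$ by Claim 1. We may also assume that $\tau_q$ has a right inverse that is bounded and continuous in $q\in B$.

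**Claim 3.** *There is a bounded measurable $m:B\to\mathbb R^n$ such that, for almost all $q\in B$, we have $q\cdot m(q)=1$ and*
$$\partial_\xi\ell^q(g)=-\big(\xi\cdot\tau_q(g)\big)\,m(q)\qquad(\xi\in V,\ g\in E),\tag{5}$$
*where $\partial_\xi$ is the derivative in $q$ in direction $\xi$.*

*Proof.* By Rademacher's theorem, $q\mapsto\ell^q$ is differentiable almost everywhere. Consider only points of differentiability. By Claim 2, $\partial_\xi\ell^q$ vanishes on $\ker\tau_q$. Hence there are operators $M_i(q)$ on $V$, bounded and measurable in $q$, such that
$$\partial_\xi\ell^q_i(g)=-\xi\cdot M_i(q)\tau_q(g).$$
Differentiating $q\cdot\ell^q(g)=g(q)$ gives $\sum_iq_iM_i(q)=I$. It remains to show that each $M_i(q)$ is a scalar multiple of $I$ almost everywhere.

Take $h$ with $p(h)=q$, and let $H=D^2h(q)$. Since $D\varphi=\ell^{p(\cdot)}$, the map $\varphi$ is twice differentiable at $h$. By (4),
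$$D^2\varphi_i(h)(g,f)=-\tau_q(g)\cdot H^{-1}M_i(q)\tau_q(f).$$
Second derivatives are symmetric and $\tau_q$ is onto. So $H^{-1}M_i(q)$ is symmetric, and hence so is $M_i(q)H$. By Claim 2, the same holds at $h+tg$ when $g\in\ker\tau_q$ and $t$ is small. Therefore
$$M_i(q)D^2g(q)\ \text{ is symmetric for all }g\in\ker\tau_q.\tag{6}$$

Suppose that some $M_i$ is non-scalar on a set of positive measure. A matrix whose product with every symmetric matrix is symmetric must be scalar. So, in orthonormal coordinates, there are fixed indices $j,k$ such that
$$A_q(H)=(M_i(q)H)_{jk}-(M_i(q)H)_{kj}$$
is a nonzero functional on symmetric matrices for all $q$ in a set $Z$ of positive measure. By Lusin's theorem, we may assume that $q\mapsto A_q$ is continuous on $Z$. By (6) and the bound on the right inverses,
$$|A_{q'}(D^2g(q'))|\le C|\tau_{q'}(g)|\qquad(q'\in Z,\ g\in E).\tag{7}$$

Fix a density point $q\in Z$. Let $g$ satisfy $\tau_q(g)=0$ and $D^2g(q)=0$. By Claim 2,
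$$\tau_{q'}(g)=P(\ell^{q'}-\ell^q)(g)-\big(\nabla g(q')-\nabla g(q)\big)=O(|q'-q|^2).$$
Divide (7) by $|q'-q|$ and let $q'\to q$ within $Z$. Every limiting direction is available at a density point. Hence $A_q(\partial_\xi D^2g(q))=0$ for all $\xi\in V$.

Let $W\subset E^*$ be the span of the $d$ coordinates of $\tau_q$ and the $s=d(d+1)/2$ coordinates of $g\mapsto D^2g(q)$. We have just shown that each functional $g\mapsto A_q(\partial_\xi D^2g(q))$ belongs to $W$. These third-order functionals form a space of dimension $d$, because the product of a nonzero quadratic form and a nonzero linear form is nonzero. By richness, they are independent of the second-order functionals. Thus $\dim W\ge s+d$.

On the other hand, by (6), the nonzero second-order functional $g\mapsto A_q(D^2g(q))$ lies in the span of the coordinates of $\tau_q$. Hence $\dim W\le s+d-1$, a contradiction. ∎

**Claim 4.** *There are a neighborhood $O$ of $\bar h$ and a line $\Lambda\subset\mathbb R^n$ through the origin such that $D\varphi(h)-D\varphi(h')$ has range in $\Lambda$ for all $h,h'\in O$. Moreover, $D\varphi$ is not constant on any nonempty open subset of $O$.*

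*Proof.* Identify $V$ with $\mathbb R^d$. Choose $g_1,\dots,g_d\in E$ so that the matrix $J(q)$ with rows $-\tau_q(g_k)$ satisfies $J(\bar q)=I$. Define Lipschitz maps
$$u(q)=\big(\bar q\cdot\ell^q(g_k)\big)_{k\le d},\qquad z_i(q)=\big(\ell_i^q(g_k)\big)_{k\le d}.$$
By (5), $Du=(\bar q\cdot m)J$ and $Dz_i=m_iJ$ almost everywhere.

Since $|\bar q\cdot m(q)-1|\le C|q-\bar q|$, we may shrink $B$ so that $Du$ is within $1/2$ of $I$ in operator norm almost everywhere. Then $u$ is a bi-Lipschitz map onto an open set. Put $\rho=m/(\bar q\cdot m)$. The chain rule gives
$$D(z_i\circ u^{-1})=(\rho_i\circ u^{-1})\,I\quad\text{almost everywhere.}$$

On a cube around $u(\bar q)$, the $k$th coordinate of $z_i\circ u^{-1}$ therefore depends only on the $k$th variable. So $\rho_i\circ u^{-1}$ agrees almost everywhere with a function of the first variable alone. Because $d\ge2$, it also agrees with a function of the second variable alone. Hence $\rho$ equals a constant vector $v$ almost everywhere near $\bar q$, with $\bar q\cdot v=1$.

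By (5), $\ell^q$ is constant modulo $\Lambda=\mathbb Rv$ near $\bar q$. Its derivative is nonzero almost everywhere, again by (5). Since $p$ is continuous and open near $\bar h$, both assertions follow. ∎

If two such neighborhoods overlap, the second assertion forces their lines to coincide. Thus $\Lambda$ is a well-defined, locally constant function on $G$.

**Claim 5.** *The map $P\varphi$ is affine on $U$.*

*Proof.* By equivariance, $p(h_0)=c$ and the range of $\tau_c$ is an invariant subspace of $V$. If $\tau_c=0$, Claim 2 gives $p\equiv c$, and $\varphi=X(\cdot,c)$ is affine.

Otherwise $\tau_c$ is onto, so $h_0\in G$. The line $\Lambda$ at $h_0$ is permutation-invariant. Since $d\ge2$, it is $\mathbb R\mathbf 1$. Let $G_0$ be the connected component of $G$ containing $h_0$. Then $\Lambda=\mathbb R\mathbf 1$ throughout $G_0$. So $PD\varphi$ equals a fixed equivariant linear map $R:E\to V$ on $G_0$.

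We show that $g\mapsto Rg-\nabla g(q)$ is onto for *every* $q\in\Delta^\circ$. This is known for $q=c$. Suppose that it fails at some $q\ne c$. Then it fails at every rearrangement of $q$, and there are at least $n$ distinct rearrangements $q^1,\dots,q^n$. So there are nonzero $\xi^1,\dots,\xi^n\in V$ with
$$\xi^j\cdot Rg=\xi^j\cdot\nabla g(q^j)\qquad(g\in E).$$
Since $\dim V=n-1$, there is a nontrivial relation $\sum_ja_j\xi^j=\mathbf 0$. Then $\sum_ja_j\xi^j\cdot\nabla g(q^j)=0$ for all $g\in E$, contrary to richness.

If $h\in U$ lies in the closure of $G_0$, then $PD\varphi(h)=R$ by continuity. By the preceding paragraph, $h\in G$, and hence $h\in G_0$. Thus $G_0$ is open and closed in $U$, so $G_0=U$. ∎

This completes the proof of Lemma 1.

### A.2 Proof of Theorem 1

Suppose that $F$ has the form (1). Weak Pareto and anonymity are immediate, and continuity follows from the maximum theorem. The point $F(S)^\lambda F(T)^{1-\lambda}$ belongs to $S^\lambda T^{1-\lambda}$ and is proportional to its reference point. This gives combination dominance.

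For the converse, we describe a problem by the logarithms of its maximal weighted Nash products:
$$h_S(w)=\sup\{w\cdot\log x\mid x\in S,\ x\gg\mathbf 0\},\qquad w\in\Delta.$$
Clearly $h_{S^\lambda T^{1-\lambda}}=\lambda h_S+(1-\lambda)h_T$. Let $\eta(w)=\sum_iw_i\log w_i$. Let $\mathcal H$ be the set of continuous $h:\Delta\to\mathbb R$ such that both $h$ and $\eta-h$ are convex. The next lemma is a form of the entropy splitting of Csiszár et al. (1990).

**Lemma 2.** *The map $S\mapsto h_S$ is a bijection from $\mathcal C$ onto $\mathcal H$. Its inverse $h\mapsto S_h$ is continuous for the uniform norm. A vector $x\gg\mathbf 0$ lies in $S_h$ if and only if $w\cdot\log x\le h(w)$ for all $w\in\Delta$. Such a point is weakly Pareto optimal if and only if equality holds for some $w$.*

*Proof.* The set $\{\log x\mid x\in S,\ x\gg\mathbf 0\}$ is closed, convex, bounded above and stable under subtracting nonnegative vectors. Separation gives the last two assertions. Since $S$ is the closure of its positive part, $h_S$ determines $S$. A finite, lower semicontinuous convex function on a simplex is continuous, so $h_S$ is continuous.

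Let $w\in\Delta^\circ$. If $a\gg\mathbf 0$ satisfies $a\cdot y\le1$ on $S$, Jensen's inequality gives $w\cdot\log a\le\eta(w)-h_S(w)$. If $x$ maximizes $w\cdot\log x$ on $S$, then $a_i=w_i/x_i$ satisfies this constraint by the first-order condition, and it attains equality. Thus $\eta-h_S$ is a maximum of linear functions on $\Delta^\circ$, and $h_S\in\mathcal H$.

Conversely, let $h\in\mathcal H$ and write $\eta(w)-h(w)=\sup_{z\in Q}w\cdot z$ for a set $Q\subset\mathbb R^n$. Recall that $\max_{w\in\Delta}(w\cdot v-\eta(w))=\log\sum_i\exp v_i$. So the inequalities $w\cdot\log x\le h(w)$, $w\in\Delta$, are equivalent to $x\cdot\exp z\le1$, $z\in Q$. The latter define a problem $S$, and $h_S=h$ because $h$ is convex and continuous.

Finally, $|h-h'|\le\varepsilon$ implies $e^{-\varepsilon}S_h\subset S_{h'}\subset e^\varepsilon S_h$. ∎

We have $\xi\cdot D^2\eta(w)\xi=\sum_i\xi_i^2/w_i\ge|\xi|^2$. For $g$ smooth on $\Delta$, define
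$$\|g\|=\sup_{w\in\Delta^\circ,\ \xi\in V\setminus\{\mathbf 0\}}\frac{|\xi\cdot D^2g(w)\xi|}{\xi\cdot D^2\eta(w)\xi}.$$
This seminorm is dominated by the $C^2$ norm. Let
$$\mathcal U=\{\tfrac12\eta+g\mid g\in\mathcal P,\ \|g\|<\tfrac12\}\subset\mathcal H.$$

**Claim 6.** *The convex set $\mathcal U$ is uniformly dense in $\mathcal H$.*

*Proof.* Fix a probability measure $\mu$ with a smooth density compactly supported in $\Delta^\circ$. For continuous $g$, put
$$g_\varepsilon(w)=\int g((1-\varepsilon)w+\varepsilon z)\,d\mu(z).\tag{8}$$
This function is smooth on $\Delta$ and converges uniformly to $g$ as $\varepsilon\to0$.

If $\frac12\eta+g\in\mathcal H$, then $\frac12\eta\pm g$ are convex, and hence so are $\frac12\eta_\varepsilon\pm g_\varepsilon$. The formula for $D^2\eta$ gives $D^2\eta_\varepsilon\le(1-\varepsilon)D^2\eta$. Thus $\|g_\varepsilon\|\le(1-\varepsilon)/2$. Now approximate $g_\varepsilon$ by polynomials in the $C^2$ norm. ∎

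Let $F$ satisfy the four axioms.

**Claim 7.** *For $h=\frac12\eta+g\in\mathcal U$, we have $F(S_h)\gg\mathbf 0$ and $\log F(S_h)=X(h,p(h))$ for some $p(h)\in\Delta^\circ$. Moreover, there is an equivariant linear map $R:\mathcal P\to V$ such that*
$$P\log F(S_h)=Rg\qquad\text{for all such }h.\tag{9}$$

*Proof.* Fix $k\ge4n$, and let $\mathcal U_k$ consist of the members of $\mathcal U$ with $\deg g\le k$. Put $U=\{h\in\mathcal U_k\mid F(S_h)\gg\mathbf 0\}$. This set is open by continuity, convex by combination dominance, and invariant by anonymity. It contains $\frac12\eta$ by anonymity and weak Pareto. On $U$, the map $\varphi(h)=\log F(S_h)$ is equivariant and has concave coordinates.

By weak Pareto and Lemma 2, $h(w)-w\cdot\varphi(h)$ attains the minimum value zero on $\Delta$. For some $\delta>0$, the function $h-\delta\eta$ is convex. At any boundary point, $\eta$ has slope $-\infty$ toward $c$. So the minimizer $p(h)$ is interior, and the first-order condition gives $\varphi(h)=X(h,p(h))$.

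Lemma 1 now gives (9) on $U$, since $P\varphi(\frac12\eta)=\mathbf 0$. Thus $F(S_h)$ is a multiple of $\exp(Rg)$ on $U$. By continuity, the same holds at limit points of $U$ in $\mathcal U_k$, and the multiple is nonzero by weak Pareto. Hence $U$ is closed in $\mathcal U_k$, so $U=\mathcal U_k$. The linear maps obtained for different $k$ agree on their common domains. ∎

Take any $S\in\mathcal C$, and choose $h_j=\frac12\eta+g_j\in\mathcal U$ converging uniformly to $h_S$. The $g_j$ are uniformly bounded. For a small fixed $t>0$, all the functions $\frac12\eta+tg_j$ are therefore close to $\frac12\eta$. Continuity and (9) show that the sequence $tRg_j$ is bounded.

So the ratios between the coordinates of $F(S_{h_j})$ are bounded. The limit $F(S)$ is nonzero by weak Pareto, and hence $F(S)\gg\mathbf 0$.

The map $y(h)=P\log F(S_h)$ is thus defined and continuous on $\mathcal H$. It is affine on $\mathcal U$, and so on $\mathcal H$ by Claim 6. Therefore $r(S)=\exp(P\log F(S))$ is an anonymous, continuous, multiplicative reference function. The point $F(S)$ is proportional to $r(S)$, and weak Pareto gives (1). ∎

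### A.3 Proof of Theorem 2

We use the following observation. Let $g$ be a polynomial that is convex on $\Delta$. Suppose that $w'\cdot z\le g(w')$ for all $w'\in\Delta$, with equality at $w$. The first-order condition at $w$ in the direction $e_i-w$ gives
$$X_i(g,w)=g(w)+(e_i-w)\cdot\nabla g(w)\ge z_i\qquad(i\in N).\tag{10}$$

**Lemma 3.** *Let $R:\mathcal P\to V$ be linear and equivariant. If $Rg\in\nabla g(\Delta)$ for every polynomial $g$ that is convex on $\Delta$, then $Rg=\nabla g(c)$ for all $g\in\mathcal P$.*

*Proof.* For $a\in V$, let $l_a(w)=a\cdot w$, so that $l_a(c)=0$. The map $K(a)=R(l_a^2)$ is a homogeneous quadratic polynomial map with $K(a)\in\mathbb Ra$. In coordinates on $V$, this says $K_j(a)a_k=K_k(a)a_j$. Since $d\ge2$, each $a_j$ divides $K_j$, and $K(a)=\alpha(a)a$ for a linear functional $\alpha$. Equivariance makes $\alpha$ permutation-invariant, so $\alpha=0$. Hence $R(l_a^2)=0$ for all $a$.

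Fix $a\ne\mathbf 0$ and a polynomial $f$ that is convex on $l_a(\Delta)$. For each $a'\in V$ linearly independent of $a$, there is $w\in\Delta$ such that
$$R(f\circ l_a)=R(f\circ l_a+l_{a'}^2)=f'(a\cdot w)\,a+2(a'\cdot w)\,a'.$$
The left side lies in $\mathbb Ra$, so $a'\cdot w=0$. As $a'\to a$, we get $a\cdot w=(a-a')\cdot w\to0$. Therefore $R(f\circ l_a)=f'(0)a=\nabla(f\circ l_a)(c)$.

The powers $l_a^k$ span $\mathcal P$. Each becomes convex on $\Delta$ after adding a multiple of $l_a^2$, so the conclusion follows by linearity. ∎

The Nash solution is multiplicative and satisfies the other axioms of Theorem 2. Conversely, let $F$ satisfy these axioms, and take $R$, $p$ and $y$ from A.2.

Let $g$ be a polynomial that is convex on $\Delta$, with $\|g\|<1$. Then $g\in\mathcal H$ and $\frac12(\eta+g)\in\mathcal U$. Since $y$ is affine and $y(\eta)=\mathbf 0$ by anonymity, (9) gives $y(g)=Rg$.

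Apply (10) to $z=\log F(S_g)$. The point $\exp X(g,w)$ belongs to $S_g$ by Lemma 2, so strong Pareto forces $z=X(g,w)$. Hence $Rg\in\nabla g(\Delta)$. By scaling, this holds for every polynomial that is convex on $\Delta$.

Lemma 3 gives $Rg=\nabla g(c)$. For $h\in\mathcal U$, it follows that $\nabla h(p(h))=\nabla h(c)$, so $p(h)=c$. Thus $F(S_h)$ maximizes $c\cdot\log x$ on $S_h$. By Claim 6 and continuity, $F=F^{\mathrm{Nash}}$. ∎

### A.4 Proof of Theorem 3

Both solutions have the form (1), and both satisfy scale invariance and weak IIA. Conversely, let $F$ satisfy the six axioms, and take $R$ and $p$ from A.2.

**Claim 8.** *Let $q\in p(\mathcal U)$. If $g\in\mathcal P$ vanishes at $e_1,\dots,e_n$ and at $q$, and $\nabla g(q)=\mathbf 0$, then $Rg=\mathbf 0$.*

*Proof.* Let $q=p(h)$, and suppose first that $g\le0$. For small $t>0$, we have $h+tg\in\mathcal U$ and $S_{h+tg}\subset S_h$. The two problems have the same ideal point, since $\log b_i(S_h)=h(e_i)$. The smaller one contains $F(S_h)$, because $X(h+tg,q)=X(h,q)$. Rescale both problems so that their ideal point is $\mathbf 1$. Scale invariance and weak IIA give $F(S_{h+tg})=F(S_h)$, so $Rg=\mathbf 0$.

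For general $g$, put $\psi(w)=(1-|w|^2)|w-q|^2$. Since $1-|w|^2\ge1-\max_iw_i$, the vanishing conditions imply $|g|\le C\psi$ on $\Delta$ for some $C$. Apply the first case to $g-C\psi$ and to $-C\psi$. ∎

If $p$ is constant on $\mathcal U$, then $p\equiv p(\frac12\eta)=c$, and $F=F^{\mathrm{Nash}}$ as in A.3.

Otherwise, take distinct $q,q'\in p(\mathcal U)$. By Claim 8, $Rg$ is a linear function of the values $g(e_i)$, $g(q)$ and $\nabla g(q)$. The same is true with $q'$ in place of $q$. Values and gradients of polynomials at distinct points can be prescribed independently. Hence $Rg$ depends only on $g(e_1),\dots,g(e_n)$.

For $g(w)=z\cdot w$, we have $S_{h+g}=(\exp z)S_h$, so scale invariance gives $Rg=Pz$. Therefore $Rg=P(g(e_1),\dots,g(e_n))$ for every $g$. Since $\eta(e_i)=0$, equation (9) says that $F(S_h)$ is proportional to $b(S_h)$ for all $h\in\mathcal U$. By weak Pareto, Claim 6 and continuity, $F=F^{\mathrm{KS}}$. ∎

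### A.5 Proof of Theorem 4

We now describe $S$ by its support function $s_S(w)=\max_{x\in S}w\cdot x$ on $\Delta$. This function is affine in $S$, and
$$S=\{x\ge\mathbf 0\mid w\cdot x\le s_S(w)\text{ for all }w\in\Delta\}.$$
Uniform convergence of these functions is equivalent to Hausdorff convergence of problems.

Call $S$ *smooth* if $S=K\cap\mathbb R^n_+$, where $K$ is a convex body with $C^\infty$ boundary and positive curvature that is symmetric in every coordinate hyperplane. Smooth problems belong to $\mathcal C^u$. They are closed under mixtures, permutations and changes of scale. They are also dense in $\mathcal C$: reflect $S$ into all orthants, approximate by a smooth body of positive curvature (Schneider, 2014, Section 3.4), and average over the reflections.

**Claim 9.** *If $F$ satisfies weak Pareto, anonymity and concavity, then $PF$ is affine on smooth problems.*

*Proof.* Fix two smooth problems. Let $E$ be spanned by the permutations of their support functions and by the functions
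$$w\mapsto|w|\,f\big(w_1^2/|w|^2,\dots,w_n^2/|w|^2\big),\qquad f\in\mathcal P,\ \deg f\le4n.$$
This space is rich, because the substitution is a diffeomorphism of $\Delta^\circ$. Its members extend uniquely to smooth functions on $\mathbb R^n\setminus\{\mathbf 0\}$ that are homogeneous of degree one and even in each coordinate.

Let $U\subset E$ consist of the support functions of smooth problems. It is open, convex and invariant. It contains $h_0(w)=|w|$, which corresponds to the unit ball.

Put $\varphi(s_S)=F(S)$. Each coordinate of $\varphi$ is concave and nonnegative on $U$, and positive at $h_0$. Since $U$ is open, $\varphi\gg\mathbf 0$ on $U$.

By weak Pareto, some $q\in\Delta$ supports the body $K$ at $F(S)$. If $q_i=0$, reflecting the $i$th coordinate would give a second maximizer, contrary to strict convexity. So $q\in\Delta^\circ$ and $F(S)=X(s_S,q)$. Lemma 1 applies. ∎

*Proof of (a).* Under the four axioms, $r=PF$ is affine by Claim 9, density and continuity. By weak Pareto, $F(S)$ is the maximal point of $S$ on $r(S)+\mathbb R\mathbf 1$.

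Conversely, a solution of the stated form satisfies
$$F(S)=r(S)+\min_{w\in\Delta}\big(s_S(w)-w\cdot r(S)\big)\,\mathbf 1,$$
from which all four axioms follow.

*Proof of (b).* The utilitarian solution satisfies the axioms on $\mathcal C^u$. Conversely, suppose that $F$ satisfies them on either domain.

Call a polynomial $s$ *admissible* if it is convex on $\Delta$ and $X(s,w)\gg\mathbf 0$ for all $w\in\Delta$. It is then the support function of a problem $S\in\mathcal C^u$, and we put $y(s)=PF(S)$. By (a), $y$ is affine. By anonymity, it vanishes on positive constants. The identity $\frac12s+\frac12(C+1)=\frac12(s+C)+\frac12$ then shows that $y(s+C)=y(s)$ for $C>0$.

For a polynomial $g$ that is convex on $\Delta$, define $Rg=y(g+C)$ with $C$ large. This map is affine and vanishes at zero, so it extends to an equivariant linear map on $\mathcal P$. By (10) and strong Pareto, $Rg\in\nabla g(\Delta)$ for convex $g$. Lemma 3 gives $PF(S)=\nabla s_S(c)$ whenever $s_S$ is admissible. By weak Pareto, $F(S)=X(s_S,c)$, which maximizes the sum of payoffs.

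These problems are dense. Indeed, apply (8) to any $s_S$. The result is the support function of an average of the sets $\{(1-\varepsilon)x+\varepsilon(z\cdot x)\mathbf 1\mid x\in S\}\subset\mathbb R^n_+$, so its vectors $X$ are nonnegative. Adding $\varepsilon(2+|w|^2)$ makes these vectors strictly positive and the Hessian positive definite. Any sufficiently close polynomial in the $C^2$ norm is then admissible.

By continuity, $F$ maximizes the sum of payoffs on its whole domain. On $\mathcal C$ this contradicts continuity. The unit simplex is a limit of problems whose unique utilitarian points tend to $e_1$, and also of problems whose unique utilitarian points tend to $e_2$.

*Proof of (c).* Suppose that $F$ satisfies these axioms. By Claim 9 and scale invariance, $a_iF_i-a_jF_j$ is affine on smooth problems for all $a\gg\mathbf 0$. Hence $F$ itself is affine on smooth problems.

Let $S$ be the nonnegative part of the unit ball, and let $a\gg\mathbf 0$ be non-constant. Then $F(S)=\mathbf 1/\sqrt n$ and $F(aS)=a/\sqrt n$. The unique normal directions at these points are $\mathbf 1$ and $a^{-1}$, which differ. So the midpoint of the two points is not weakly Pareto optimal in $\frac12S+\frac12aS$, a contradiction. ∎

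### A.6 A two-person counterexample

Let $n=2$. Write $\nu=F^{\mathrm{Nash}}(S)$ and $b=b(S)$, and put
$$u=\sqrt{\frac{\nu_1\nu_2}{b_1b_2}}\;b,\qquad\sigma=\log\frac{\nu_1}{b_1}-\log\frac{\nu_2}{b_2}.$$
If $\sigma\ge0$, let $F_1(S)=u_1$ and $F_2(S)=\max\{x_2\mid(u_1,x_2)\in S\}$. If $\sigma\le0$, exchange the roles of the players. When $\sigma=0$, both definitions give $u=\nu$.

Anonymity and weak Pareto are immediate. For $\sigma\ge0$ we have $u_1\le\nu_1$ and $\nu_2\le F_2\le u_2$. Continuity is standard where $u\ll b$. In the remaining case, $u=\nu=b$, it follows from these bounds.

Along the path $\lambda\mapsto S^\lambda T^{1-\lambda}$, both $\sigma$ and $\log u$ are affine. The function $\log u_2-\log F_2$ vanishes where $\sigma\le0$. Where $\sigma\ge0$, it is nonnegative and convex, because combining two chosen points gives a feasible point with the prescribed first coordinate. It is therefore convex along the whole path. The same holds for player 1, so combination dominance is satisfied.

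Finally, for $a\in(\frac12,1)$, let $S_a=\{x\in[0,1]^2\mid x_2\le1-(1-a)x_1\}$. Then $\sigma>0$ and $F(S_a)=(\sqrt a,\,1-(1-a)\sqrt a)$. This point maximizes a weighted Nash product only for the weight $w_1=(1-a)\sqrt a$, which is strictly decreasing in $a$. So separate agreements on two distinct problems of this family are not weakly Pareto optimal in their combination. Since $F_1=u_1$ is multiplicative where $\sigma>0$, the whole gain goes to player 2. Hence $F$ does not have the form (1).
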